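# A SHORT PROOF OF FILL'S ALGORITHM FOR ABSOLUTELY CONTINUOUS MONOTONE KERNELS

Claude

*Autonomous unpublished manuscript*

AMS Subject classification: Primary. 60J10; Secondary. 65C05, 65C40.
Fill's algorithm, perfect sampling, stochastic monotonicity, monotone coupling, time reversal, absolutely continuous Markov kernel.

*Abstract*

Machida (2002) proved that Fill's algorithm is exact for an absolutely continuous stochastically monotone kernel on a partially ordered Polish space with minimum and maximum elements, provided that the densities and the coupling satisfy certain regularity conditions. We give a short self-contained proof under the same hypotheses. A change of measure at the next-to-last step, together with a one-step identity, yields the output distribution and the success probability at once.

## 1 Introduction

### 1.1 Fill's algorithm in the monotone case

Fill's algorithm [1] turns a stochastically monotone Markov kernel $K$ on a finite state space into an exact sampler for its stationary distribution $\pi$. Thönnes [6] and Møller and Schladitz [4] adapted it to spatial models, and Fill, Machida, Murdoch, and Rosenthal [2] developed it for general state spaces. Their treatment of stochastically monotone kernels applies when $\pi$ has an atom at the minimum element. Machida [3] showed that, when $K$ has a density, regularity conditions can take the place of the atom. The purpose of this note is to simplify the proof of his theorem.

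Let $\mathcal X$ be a partially ordered state space with minimum $\hat0$ and maximum $\hat1$. Following [3], we speak of the *monotone case* when for each pair $x\le y$ we are given a Markov kernel $M_{x,y}$ such that

$$K(y,\cdot)=\int K(x,dx')\,M_{x,y}(x',\cdot), \tag{1.1}$$

and $M_{x,y}$ is *upward*, meaning that $M_{x,y}(x',\{y':y'\ge x'\})=1$ for every $x'$. In particular, $K$ is stochastically monotone.

Suppose that $K(x,dy)=k(x,y)\,dy$ and $\pi(dx)=\pi(x)\,dx$ with respect to a reference measure. The time-reversed kernel is then taken to be

$$\tilde K(y,dx):=\frac{k(x,y)}{\pi(y)}\,\pi(dx). \tag{1.2}$$

**Algorithm 1.1.** Choose an integer $t\ge1$.

*First phase.* Put $\boldsymbol X_t=\hat0$, and for $s=t,\dots,1$ draw $\boldsymbol X_{s-1}$ from $\tilde K(\boldsymbol X_s,\cdot)$.

*Second phase.* Put $\boldsymbol Y_0=\hat1$, and for $s=1,\dots,t$ draw $\boldsymbol Y_s$ from $M_{\boldsymbol X_{s-1},\boldsymbol Y_{s-1}}(\boldsymbol X_s,\cdot)$.

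The run succeeds, and outputs $\boldsymbol X_0$, if $\boldsymbol Y_t=\hat0$. Otherwise a new independent run is made, possibly with another $t$.

Upwardness gives $\boldsymbol X_s\le\boldsymbol Y_s$ for every $s$, so the second phase is well defined. We write $\boldsymbol P$ for probabilities concerning one run. The $t$-step density is $k^t(x,y):=\int K^{t-1}(x,dz)\,k(z,y)$, where $K^0(x,\cdot):=\delta_x$. The following is Theorem 1.2 of [3].

**Theorem 1.2.** *In the monotone case, let $K$ be absolutely continuous, and assume the setting of Section 2.1 and the regularity conditions (R1)–(R3) of Section 2.2. Then for every $t\ge1$ and every Borel set $A$,*

$$\boldsymbol P(\boldsymbol X_0\in A,\ \boldsymbol Y_t=\hat0)=p_t\,\pi(A),\qquad\text{where } p_t:=\frac{k^t(\hat1,\hat0)}{\pi(\hat0)}. \tag{1.3}$$

*Thus a run of Algorithm 1.1 succeeds with probability $p_t$, and if $p_t>0$, its output given success has distribution $\pi$.*

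The only earlier proof known to us is that of [3], which follows the rejection sampling argument of [1]. It first shows that $k^t(\cdot,\hat0)$ is decreasing, to obtain a rejection bound. It then constructs a $t$-fold coupling $M^t_{x,y}$, proves it measurable, and evaluates it at $\hat0$ by induction. Finally it identifies this value with the conditional acceptance probability given $\boldsymbol X_0$. Our proof needs neither the rejection bound nor the $t$-fold coupling, and it uses no regularity of $k^t$ for $t\ge2$.

Two of our ingredients come from earlier work. Lemma 2.2 is formula (2.8) of [3] with the denominator cleared, so that it also covers $k(x,\hat0)=0$. The idea of testing (1.1) on small down-sets, by which we prove it, is from Proposition 2.4 there. The comparison with a stationary forward chain, in which $X_0$ is independent of what decides acceptance, is the principle behind [2] (see Sections 2, 6 and 7 there). Our contribution is to make that comparison at time $t-1$. At that time the law of the run has a density with respect to the forward chain even when $\hat0$ is not an atom, and Lemma 2.2 removes the dependence on the lower trajectory.

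Section 2 states the hypotheses and proves two one-step identities. Theorem 1.2 is proved in Section 3.1. Sections 3.2 and 3.3, which the proof does not use, treat repeated runs and the quasi-monotone case.

### 1.2 A simple example

When $t=1$, formula (1.2) gives

$$\boldsymbol P(\boldsymbol X_0\in dx,\ \boldsymbol Y_1=\hat0)=\frac{k(x,\hat0)\,M_{x,\hat1}(\hat0,\{\hat0\})}{\pi(\hat0)}\,\pi(dx).$$

So the output is exact when the numerator is a positive constant. In the example on $[0,1]$ of Section 1.2 of [3], $k(x,0)$ is $3/2$ for $x<1/2$ and $1/2$ for $x\ge1/2$. The coupling by inverse probability transform has $M_{x,1}(0,\{0\})\equiv1$, and its output is biased. The multigamma coupler of [5] gives $M_{x,1}(0,\{0\})=1/3$ and $1$ on the two halves, so the numerator equals $1/2=k(1,0)$ throughout. The same cancellation, applied only at the last step, will prove the theorem for every $t$.

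## 2 Regularity conditions and one-step identities

### 2.1 The setting

The standing assumptions are those of [3]. The space $\mathcal X$ is Polish and its order is closed. Densities refer to a $\sigma$-finite Borel measure $\nu$, and $dx$ abbreviates $\nu(dx)$. The function $k$ is jointly measurable, as is $(x,y,x')\mapsto M_{x,y}(x',A)$ for each Borel set $A$.

A set $G$ is a *down-set* if $u\le v$ and $v\in G$ imply $u\in G$. It is assumed that

$$\text{every neighborhood of }\hat0\text{ contains a nonempty open down-set}, \tag{2.1}$$

$$\text{every neighborhood of }\hat0\text{ has positive }\nu\text{-measure}. \tag{2.2}$$

We write $B(\hat0,r)$ for the open ball of radius $r$ about $\hat0$. A sequence of neighborhoods $G_n$ of $\hat0$ is *shrinking* if $G_n\subseteq B(\hat0,r_n)$ for some $r_n\to0$.

### 2.2 Regularity conditions

The conditions of [3] are as follows. Essential suprema are taken with respect to $\nu$.

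**(R1)** The density $\pi$ is positive everywhere and continuous at $\hat0$.

**(R2)** $\sup_{x\in\mathcal X}|k(x,u)-k(x,\hat0)|\to0$ as $u\to\hat0$.

**(R3)** Whenever $x\le y$, $k(x,\hat0)>0$, and $\{G_n\}$ is shrinking,
$$\operatorname*{ess.sup}_{u\in G_n}\,\bigl|M_{x,y}(u,G_n)-M_{x,y}(\hat0,\{\hat0\})\bigr|\to0 .$$

### 2.3 Two identities at the minimum

The first lemma serves to check that the first phase of the algorithm is well defined.

**Lemma 2.1.** $\int k(x,\hat0)\,\pi(dx)=\pi(\hat0)$.

*Proof.* By stationarity, $\int k(x,u)\,\pi(dx)=\pi(u)$ for all $u$ outside a $\nu$-null set. By (2.2) such points $u$ exist arbitrarily close to $\hat0$. Let them tend to $\hat0$, using (R2) on the left side and (R1) on the right. □

Thus (1.2) is a probability measure for $y=\hat0$, as it is for almost every $y$. Since each $\tilde K(y,\cdot)$ has a density, the first phase almost surely avoids the exceptional null set.

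**Lemma 2.2.** *For all $x\le y$,*

$$k(x,\hat0)\,M_{x,y}(\hat0,\{\hat0\})=k(y,\hat0). \tag{2.3}$$

*Proof.* By (2.1), choose open down-sets $G_n$ with $\hat0\in G_n\subseteq B(\hat0,1/n)$. If $u\notin G_n$, then no point above $u$ lies in $G_n$, so $M_{x,y}(u,G_n)=0$. Hence (1.1), evaluated at $G_n$, reads

$$\int_{G_n}f_n(u)\,du=0,\qquad\text{where } f_n(u):=k(y,u)-k(x,u)\,M_{x,y}(u,G_n). \tag{2.4}$$

Put $d:=k(y,\hat0)-k(x,\hat0)\,M_{x,y}(\hat0,\{\hat0\})$. Then

$$\begin{aligned}|f_n(u)-d|\le{}&|k(y,u)-k(y,\hat0)|+|k(x,u)-k(x,\hat0)|\\&+k(x,\hat0)\,\bigl|M_{x,y}(u,G_n)-M_{x,y}(\hat0,\{\hat0\})\bigr|.\end{aligned}$$

The essential supremum over $G_n$ of the first two terms tends to zero by (R2). So does that of the third, by (R3) if $k(x,\hat0)>0$ and trivially otherwise. If $d\ne0$, then for large $n$ the function $f_n$ has the strict sign of $d$ almost everywhere on $G_n$. As $\nu(G_n)>0$, this contradicts (2.4). □

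## 3 Correctness of the algorithm

### 3.1 Proof of Theorem 1.2

Let $X_0,\dots,X_{t-1}$ be a stationary chain with kernel $K$. Generate $Y_0=\hat1,Y_1,\dots,Y_{t-1}$ from it by the rule of the second phase, and write $E$ for expectation. The pair $(X_s,Y_s)$ is a Markov chain on $\{(x,y):x\le y\}$ with transition kernel $K(x,dx')\,M_{x,y}(x',dy')$. By (1.1), the law of $Y_s$ given the past of the pair is $K(Y_{s-1},\cdot)$. Therefore

$$Y_{t-1}\text{ has law }K^{t-1}(\hat1,\cdot)\text{ and is independent of }X_0. \tag{3.1}$$

In the algorithm, the factors of $\pi$ in (1.2) telescope, and $(\boldsymbol X_0,\dots,\boldsymbol X_{t-1})$ has law

$$\tilde K(\hat0,dx_{t-1})\cdots\tilde K(x_1,dx_0)=\frac{k(x_{t-1},\hat0)}{\pi(\hat0)}\;\pi(dx_0)\prod_{s=1}^{t-1}K(x_{s-1},dx_s).$$

Both upper trajectories are generated from the lower ones by the same rule. So the law of $(\boldsymbol X_s,\boldsymbol Y_s)_{s<t}$ is that of $(X_s,Y_s)_{s<t}$ weighted by $k(X_{t-1},\hat0)/\pi(\hat0)$. Given $(\boldsymbol X_s,\boldsymbol Y_s)_{s<t}$, the run succeeds with probability $M_{\boldsymbol X_{t-1},\boldsymbol Y_{t-1}}(\hat0,\{\hat0\})$. Consequently

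$$\begin{aligned}
\pi(\hat0)\,\boldsymbol P(\boldsymbol X_0\in A,\ \boldsymbol Y_t=\hat0)
&=E\bigl[1_A(X_0)\,k(X_{t-1},\hat0)\,M_{X_{t-1},Y_{t-1}}(\hat0,\{\hat0\})\bigr]\\
&=E\bigl[1_A(X_0)\,k(Y_{t-1},\hat0)\bigr]&&\text{by (2.3)}\\
&=\pi(A)\,k^t(\hat1,\hat0)&&\text{by (3.1).}
\end{aligned}$$

This is (1.3). Taking $A=\mathcal X$ gives the success probability, and dividing by it, when it is positive, gives the output distribution. □

### 3.2 Repeated runs

We keep the hypotheses of Theorem 1.2. Let independent runs be made with prescribed lengths $t_1,t_2,\dots$, and let $J$ be the index of the first success. By (1.3), the event that $J=j$ and the output lies in $A$ has probability

$$\pi(A)\,p_{t_j}\prod_{i<j}(1-p_{t_i}).$$

Hence, given $J<\infty$, the output has law $\pi$ and is independent of $J$. Termination is almost sure if $\sum_jp_{t_j}=\infty$.

The hypotheses alone do not force $p_t>0$, as the identity kernel on two points shows. In [3] positivity for large $t$ is derived from ergodicity (Theorem 2.2 there). This also follows quickly from the two lemmas.

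**Corollary 3.1.** *Under the hypotheses of Theorem 1.2, if $K^t(\hat1,A)\to\pi(A)$ for every Borel set $A$, then $p_t\to1$.*

*Proof.* Lemma 2.2 with $x=\hat0$ shows that $k(\cdot,\hat0)$ is bounded by $k(\hat0,\hat0)$. It is therefore a uniform limit of simple functions, and

$$k^t(\hat1,\hat0)=\int K^{t-1}(\hat1,dy)\,k(y,\hat0)\longrightarrow\int\pi(dy)\,k(y,\hat0)=\pi(\hat0)$$

by Lemma 2.1. □

### 3.3 Quasi-monotone case

In Section 3.1 the order served only to keep the pair of trajectories in a set on which (1.1) and (2.3) hold. Accordingly, let $\hat0$ and $\hat1$ be any two points of the Polish space $\mathcal X$, and let $\mathcal W\subseteq\mathcal X\times\mathcal X$ be a measurable set containing $\mathcal X\times\{\hat1\}$. Let $M_{x,y}$, $(x,y)\in\mathcal W$, be jointly measurable Markov kernels with $M_{x,y}(x',\cdot)$ concentrated on $\{y':(x',y')\in\mathcal W\}$.

**Proposition 3.2.** *In this setting, let $K$ be absolutely continuous, and assume (2.2), (R1) and (R2). If (1.1) and (2.3) hold for all $(x,y)\in\mathcal W$, then (1.3) holds.*

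*Proof.* Lemma 2.1 does not involve the order, and Section 3.1 applies with $\mathcal W$ in place of $\{(x,y):x\le y\}$. □

This contains the quasi-monotone result of Section 3.3 of [3]. There it is assumed on $\mathcal W$ that $k(y,\hat0)\le k(x,\hat0)$, and that (2.3) holds whenever $k(x,\hat0)>0$. These two assumptions give (2.3) on all of $\mathcal W$.
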